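\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\intercal}

\title{A short proof of the asymmetric risk-sensitive LQ theorem\\ without change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}. This paper concerns the linear-quadratic (LQ) control problem of Hu, Ji, Xu and Xue, whose cost is the initial value of the minimal solution of a quadratic backward stochastic differential equation (BSDE). The coefficients are deterministic, the noise is additive, the state weights are nonnegative and the control weight is uniformly positive. Their theorem states that if the associated Riccati equation is solvable on the whole time interval, then the Riccati feedback is admissible and optimal. We prove it for the same class of controls by constructing a bounded submartingale. The proof uses no change of measure, no Gaussian property and no exponential moment, and a single inequality gives both minimality and optimality. We also give a short proof of their first-order expansion and mean-variance representation of the criterion, under their exponential moment condition.

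\textbf{Key words}. asymmetric risk sensitivity; quadratic BSDE; minimal solution; comparison theorem; LQ control

\textbf{AMS subject classifications.} 93E20, 60H10, 49N10

\section{Introduction}

A decision maker who dislikes fluctuations of a random cost $\xi$ may evaluate it by $\theta^{-1}\log\E[e^{\theta\xi}]$ with $\theta>0$. For small $\theta$, this adds about $\frac{\theta}{2}\mathrm{Var}[\xi]$ to the mean. LQ control under this criterion goes back to Jacobson \cite{Jacobson} and Whittle \cite{Whittle}. It was later treated by Lim and Zhou \cite{LimZhou} through a maximum principle, and by Duncan \cite{Duncan} through completion of squares.

In a Brownian filtration, the criterion is the initial value of a BSDE with generator $\frac{\theta}{2}|z|^2$; see El Karoui and Hamad\`ene \cite{EH}. One parameter cannot distinguish between the components of the noise. Motivated by the utilities of Lazrak and Quenez \cite{LQ}, Hu, Ji, Xu and Xue \cite{HJXX} proposed to use instead the value $Y(0)$, where
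\begin{equation}\label{intro-bsde}
dY(t)=-\left[Z^{\tp}(t)\Gamma Z(t)+f(t)\right]dt+Z^{\tp}(t)dW(t),\qquad Y(T)=\xi,
\end{equation}
$f$ is a running cost and $\Gamma$ is a positive definite matrix. They expanded this criterion for small diagonal $\Gamma$ \cite[Theorems 2.5 and 2.11]{HJXX}. Their main control result \cite[Theorem 3.8]{HJXX} solves the LQ problem whenever a certain Riccati equation has a solution on $[0,T]$.

Let us recall where the difficulty of the LQ theorem lies. The Riccati equation supplies a candidate value process $V$, and one has to compare it with $Y$. Both processes are unbounded. Kobylanski's comparison theorem \cite{Kobylanski} concerns bounded solutions, and that of Briand and Hu \cite{BH} requires exponential moments of all orders. The uniqueness theorem of Delbaen, Hu and Richou \cite{DHR} requires less, but its moment condition can also fail here (Remark \ref{rem-example}). The proof in \cite{HJXX}, which is the only earlier one we know for general $\Gamma$, linearizes the BSDE along the candidate trajectory and changes the probability measure. It invokes a theorem on stochastic exponentials with Gaussian integrands to justify this change. It then needs moment estimates under the new measure, obtained by stopping and the Burkholder--Davis--Gundy inequality, to remove the stochastic integrals.

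The contributions of this paper are the following. First, we prove the LQ theorem without any of these steps. In the LQ problem $Y$ is nonnegative, and the diffusion coefficient $\zeta$ of $V$ satisfies $|\zeta|^2\le\kappa V$ for a deterministic integrable function $\kappa$. We show that, as a consequence,
\begin{equation}\label{intro-sub}
\exp\left\{c\left(\frac{V(t)}{1+a(t)V(t)}-Y(t)\right)\right\}
\end{equation}
has nonnegative drift for an explicit, arbitrarily small function $a>0$ and a large constant $c$. This process is bounded and ends below $1$, so it stays below $1$. Letting $a\to0$ gives $V\le Y$ for every control and every square integrable solution, which settles minimality and optimality together. The argument also allows $\Gamma$ and the noise covariance to be singular.

The devices behind (\ref{intro-sub}) have a history. Absorbing a quadratic term by an exponential is standard since \cite{Kobylanski}, and comparing one solution with a multiple of another by convexity is the method of \cite{BH}. For viscous Hamilton--Jacobi equations, Barles and Porretta \cite{BP} combine such a convexity argument with truncation. Comparison of solutions that are only bounded from below is studied in \cite{Alvarez,Ishii,BQR}; in \cite{BQR} it is reduced to the bounded case by a change of unknown. What we add is the time-dependent truncation in (\ref{intro-sub}), whose time derivative compensates all the truncation errors pointwise.

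Second, we prove the expansion of the criterion under the hypothesis $\E[e^{16|\xi|}]<\infty$ of \cite{HJXX}. Here we keep their plan of estimating two successive differences, and the gain is more modest. The uniform bound on $Z$, which they quote from the theory of quadratic BSDEs, is proved in a few lines, and only $L^2$ martingale estimates are needed afterwards. We do not revisit their maximum principle or their portfolio application.

The paper is arranged as follows. Section 2 fixes the notation and treats the expansion. Section 3, which uses only the notation of Section 2, contains the complete proof of the LQ theorem.

\section{Asymmetric risk-sensitive criterion and its expansion}

Fix $T>0$. Let $W=(W_1,\ldots,W_d)^{\tp}$ be a standard Brownian motion on a complete probability space $(\Omega,\F,\mathbb{P})$, with augmented natural filtration $(\F_t)_{0\le t\le T}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\mathbb{S}^n$ for the symmetric $n\times n$ matrices. In any dimension, $\mathcal{S}^p$ is the space of continuous adapted processes $Y$ with $\E[\sup_t|Y(t)|^p]<\infty$, and $\mathcal{H}^2$ is the space of progressively measurable processes $Z$ with $\E\int_0^T|Z|^2dt<\infty$. Time arguments are often omitted.

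For $\gamma\in[0,1]^d$, put $g_\gamma(z)=\sum_i\gamma_iz_i^2$ and consider
\begin{equation}\label{bsde-gamma}
Y^\gamma(t)=\xi+\int_t^Tg_\gamma(Z^\gamma)\,ds-\int_t^T(Z^\gamma)^{\tp}dW.
\end{equation}

\begin{assumption}\label{ass-xi}
The terminal value $\xi$ is $\F_T$-measurable and $\E[e^{16|\xi|}]<\infty$.
\end{assumption}

Under this assumption, (\ref{bsde-gamma}) has exactly one solution with $\E[\exp(16\sup_t|Y^\gamma(t)|)]<\infty$; see \cite[Corollary 2.2 and Theorem 3.3]{DHR}, applied to $-Y^\gamma$. The criterion is defined by $\mathcal{E}_\gamma[\xi]:=Y^\gamma(0)$. We quote this result only to make the definition, and now prove the estimate that we need.

\begin{lemma}\label{lem-energy}
Under Assumption \ref{ass-xi}, for every $\gamma\in[0,1]^d$,
\[
\E\left[\left(\int_0^T|Z^\gamma|^2dt\right)^4\right]\le\E\left[e^{16|\xi|}\right].
\]
\end{lemma}

\begin{proof}
Put $K(t)=\int_0^t|Z^\gamma|^2ds$. The drift of $\cosh(4Y^\gamma)$ is
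\[
8\cosh(4Y^\gamma)|Z^\gamma|^2-4\sinh(4Y^\gamma)g_\gamma(Z^\gamma)\ge4|Z^\gamma|^2.
\]
Since $\sup_t\cosh(4Y^\gamma(t))$ is integrable, localization gives $4\E[K(T)-K(t)\mid\F_t]\le\E[e^{4|\xi|}\mid\F_t]$. The same bound holds for $K_m=K\wedge m$, whose increments are smaller. We conclude by Garsia's argument \cite{Garsia}. Conditioning on $\F_t$ under the integral,
\[
\E\left[K_m(T)^4\right]=4\E\int_0^T\left(K_m(T)-K_m(t)\right)d\left(K_m(t)^3\right)\le\E\left[e^{4|\xi|}K_m(T)^3\right].
\]
H\"older's inequality yields $\E[K_m(T)^4]\le\E[e^{16|\xi|}]$. Let $m\to\infty$.
\end{proof}

Write $(\bar Y,\bar Z)$ for the solution with $\gamma=0$, so that $\xi=\E[\xi]+\int_0^T\bar Z^{\tp}dW$. By Lemma \ref{lem-energy} and martingale representation, there are unique pairs $(Y^{(i)},Z^{(i)})\in\mathcal{S}^2\times\mathcal{H}^2$ with
\[
Y^{(i)}(t)=\int_t^T\bar Z_i^2\,ds-\int_t^T(Z^{(i)})^{\tp}dW,\qquad i=1,\ldots,d.
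\]
Set $\mathrm{D}_i[\xi]:=\E\int_0^T\bar Z_i^2dt=Y^{(i)}(0)$, and define the remainders
\[
y^\gamma=Y^\gamma-\bar Y-\sum_i\gamma_iY^{(i)},\qquad z^\gamma=Z^\gamma-\bar Z-\sum_i\gamma_iZ^{(i)}.
\]

\begin{theorem}[{\cite[Theorems 2.5 and 2.11]{HJXX}}]\label{thm-expansion}
Under Assumption \ref{ass-xi}, as $\gamma\to0$ in $[0,1]^d$,
\begin{gather}
\E\left[\sup_{t\in[0,T]}|y^\gamma(t)|^2+\int_0^T|z^\gamma|^2dt\right]=o(|\gamma|^2),\label{exp-process}\\
\mathcal{E}_\gamma[\xi]=\E[\xi]+\sum_i\gamma_i\mathrm{D}_i[\xi]+O(|\gamma|^2).\label{exp-value}
\end{gather}
\end{theorem}

\begin{proof}
Suppose that $y(t)=\int_t^TF\,ds-\int_t^Tz^{\tp}dW$, with $z\in\mathcal{H}^2$ and $I:=\int_0^T|F|ds\in L^2$. Then $|y(t)|\le\E[I\mid\F_t]$, and Doob's inequality and It\^o's isometry give
\begin{equation}\label{linear}
|y(0)|\le\E[I],\qquad\E\left[\sup_t|y(t)|^2+\int_0^T|z|^2dt\right]\le5\E[I^2].
\end{equation}
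Below, $C$ denotes constants independent of $\gamma$. Taking $F=g_\gamma(Z^\gamma)$ and using Lemma \ref{lem-energy}, we get $\E\int_0^T|Z^\gamma-\bar Z|^2dt\le C|\gamma|^2$. By the Cauchy--Schwarz inequality and the same lemma,
\[
\rho:=\int_0^T|Z^\gamma-\bar Z|\,|Z^\gamma+\bar Z|\,dt
\]
satisfies $\E[\rho]\le C|\gamma|$ and $\E[\rho^4]\le C$. Hence $\E[\rho^2]\le\E[\rho]^{2/3}\E[\rho^4]^{1/3}\to0$. The pair $(y^\gamma,z^\gamma)$ corresponds to $F=g_\gamma(Z^\gamma)-g_\gamma(\bar Z)$, for which $I\le|\gamma|\rho$. Both claims now follow from (\ref{linear}).
\end{proof}

\begin{remark}
As observed in \cite{HJXX}, (\ref{exp-value}) is a mean-variance representation. Indeed, $L^2(\F_T)$ is the orthogonal sum of the constants and the spaces $\mathcal{L}_i=\{\int_0^T\varphi\,dW_i:\varphi\in\mathcal{H}^2\}$, and $\mathcal{L}_i$ contains all centered square integrable functionals of $W_i$. The number $\mathrm{D}_i[\xi]$ is the squared norm of the projection of $\xi$ on $\mathcal{L}_i$, so $\sum_i\mathrm{D}_i=\mathrm{Var}$. It also follows that $\mathrm{D}_i$ is homogeneous of degree two, invariant under adding constants and continuous on $L^2$. It equals $\mathrm{Var}$ on functionals of $W_i$, vanishes on functionals of $W_j$ for $j\ne i$, and is additive on pairs whose projections on $\mathcal{L}_i$ are uncorrelated. These are the axioms of a variance decomposition in \cite[Definition 2.7]{HJXX}.
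\end{remark}

\section{Asymmetric risk-sensitive LQ control}

\subsection{Problem formulation}

Let $\Gamma\in\mathbb{S}^d$ and $g(z)=z^{\tp}\Gamma z$. For an $\R^k$-valued control $u\in\mathcal{H}^2$, consider the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
dX&=(AX+Bu)\,dt+\Sigma\,dW, & X(0)&=x_0\in\R^n,\\
dY&=-\left[g(Z)+\tfrac12X^{\tp}MX+\tfrac12u^{\tp}Nu\right]dt+Z^{\tp}dW,\quad & Y(T)&=\tfrac12X^{\tp}(T)HX(T).
\end{aligned}
\right.
\end{equation}

\begin{assumption}\label{ass-lq}
The coefficients $A,B,\Sigma,M,N$ are deterministic measurable functions on $[0,T]$ with values in $\R^{n\times n}$, $\R^{n\times k}$, $\R^{n\times d}$, $\mathbb{S}^n$, $\mathbb{S}^k$, respectively, and $H\in\mathbb{S}^n$. The functions $A,B,M,N$ are bounded and $\Sigma$ is square integrable. Moreover, $\Gamma\ge0$, $H\ge0$, $M(t)\ge0$ and $N(t)\ge\delta\mathrm{I}$ for all $t$ and some $\delta>0$.
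\end{assumption}

These are the hypotheses of \cite[Subsection 3.3]{HJXX}, except that we do not require $\Gamma>0$ or $\Sigma\Sigma^{\tp}>0$. The admissible controls are the same as there.

\begin{definition}
A solution $(Y,Z)\in\mathcal{S}^2\times\mathcal{H}^2$ of the BSDE in (\ref{system}) is minimal if $Y\le Y'$ for every solution $(Y',Z')\in\mathcal{S}^2\times\mathcal{H}^2$. A control $u\in\mathcal{H}^2$ is admissible, written $u\in\mathcal{U}_{LQ}[0,T]$, if a minimal solution exists. Its cost $J(u)$ is the value $Y(0)$ of that solution.
\end{definition}

The problem is to minimize $J$ over $\mathcal{U}_{LQ}[0,T]$. Its Riccati equation, understood in integral form, is
\begin{equation}\label{riccati}
\dot P+A^{\tp}P+PA+M+PRP=0,\qquad P(T)=H,
\end{equation}
where $R:=2\Sigma\Gamma\Sigma^{\tp}-BN^{-1}B^{\tp}$.

\subsection{Comparison of nonnegative solutions}

The following lemma assumes no moments of any process.

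\begin{lemma}\label{lem-comparison}
Let $\Gamma\ge0$. Let $Y,V$ be nonnegative continuous adapted processes with $V(T)\le Y(T)$ and
\[
dY=-[g(Z)+f]\,dt+Z^{\tp}dW,\qquad dV=-[g(\zeta)+f-h]\,dt+\zeta^{\tp}dW,
\]
where $Z,\zeta,f,h$ are progressively measurable, $f,h\ge0$, and $\int_0^T(|Z|^2+|\zeta|^2+f+h)dt<\infty$ a.s. Suppose that $|\zeta|^2\le\kappa V$ for a deterministic integrable function $\kappa\ge0$. Then, almost surely, $V\le Y$ on $[0,T]$.
\end{lemma}

\begin{proof}
Adding $1$ to both $V$ and $Y$, we may assume that $V\ge1$. Put $\lambda=(1+3|\Gamma|)\kappa$, so that $|\zeta|^2+3g(\zeta)\le\lambda V$. For $\varepsilon\in(0,1)$, define
\[
a(t)=\varepsilon\exp\left\{\int_t^T\lambda\,ds\right\},\qquad U=\frac{V}{1+aV},\qquad q=\frac{1}{(1+aV)^2},\qquad\eta=q\zeta-Z.
\]
It\^o's formula gives $d(U-Y)=b\,dt+\eta^{\tp}dW$, where
\begin{equation}\label{drift}
b=\lambda aqV^2-aq^{3/2}|\zeta|^2+g(Z)-qg(\zeta)+(1-q)f+qh.
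\end{equation}
The last two terms are nonnegative because $0<q\le1$. Since $q\ge1-2aV$ and $\varepsilon\le aV$, we have $(1-\varepsilon)q\ge1-3aV$. Young's inequality therefore yields
\[
g(Z)=g(q\zeta-\eta)\ge(1-\varepsilon)q^2g(\zeta)-\varepsilon^{-1}g(\eta)\ge(1-3aV)\,qg(\zeta)-\varepsilon^{-1}g(\eta).
\]
Insert this in (\ref{drift}) and use $q^{1/2}\le1\le V$. With $c=2(1+|\Gamma|)/\varepsilon$, we obtain
\[
b\ge aqV\left[\lambda V-|\zeta|^2-3g(\zeta)\right]-\varepsilon^{-1}g(\eta)\ge-\frac c2|\eta|^2.
\]
Thus $S=e^{c(U-Y)}$, whose drift is $cS(b+\frac c2|\eta|^2)$, is a local submartingale. It is bounded, as $U\le1/\varepsilon$ and $Y\ge0$, so it is a submartingale. From $U(T)\le V(T)\le Y(T)$ we get $S(t)\le\E[S(T)\mid\F_t]\le1$. Hence $U\le Y$, and the claim follows on letting $\varepsilon\to0$ along a sequence.
\end{proof}

\subsection{Optimality of the Riccati feedback}

We are ready to prove the main theorem.

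\begin{theorem}[{\cite[Theorem 3.8]{HJXX}}]\label{thm-main}
Let Assumption \ref{ass-lq} hold, and suppose that $P\in C([0,T];\mathbb{S}^n)$ solves (\ref{riccati}). Then the feedback
\[
\bar u(t)=-N^{-1}(t)B^{\tp}(t)P(t)\bar X(t),
\]
where $\bar X$ is the corresponding closed-loop state, is admissible and minimizes $J$ over $\mathcal{U}_{LQ}[0,T]$. Moreover,
\[
J(\bar u)=\frac12x_0^{\tp}P(0)x_0+\frac12\int_0^T\mathrm{tr}\{P\Sigma\Sigma^{\tp}\}\,dt.
\]
\end{theorem}

\begin{proof}
We first note that $P\ge0$. Given $t\in[0,T]$ and $v\in\R^n$, solve $\dot x=(A+\frac12RP)x$ on $[t,T]$ with $x(t)=v$. By (\ref{riccati}), the derivative of $x^{\tp}Px$ is $-x^{\tp}Mx\le0$. So $v^{\tp}P(t)v\ge x^{\tp}(T)Hx(T)\ge0$.

For any $u\in\mathcal{H}^2$ with state $X$, put
\begin{align*}
V(t)&=\tfrac12X^{\tp}(t)P(t)X(t)+\tfrac12\int_t^T\mathrm{tr}\{P\Sigma\Sigma^{\tp}\}\,ds, & \zeta&=\Sigma^{\tp}PX,\\
f&=\tfrac12X^{\tp}MX+\tfrac12u^{\tp}Nu, & h&=\tfrac12\left|N^{1/2}(u+N^{-1}B^{\tp}PX)\right|^2.
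\end{align*}
The number $V(0)$ does not depend on $u$ and is the asserted optimal value. It\^o's formula, (\ref{riccati}) and the usual completion of the square give
\begin{equation}\label{dV}
\begin{aligned}
dV&=\left[-\tfrac12X^{\tp}MX-g(\zeta)+\tfrac12X^{\tp}PBN^{-1}B^{\tp}PX+X^{\tp}PBu\right]dt+\zeta^{\tp}dW\\
&=-[g(\zeta)+f-h]\,dt+\zeta^{\tp}dW.
\end{aligned}
\end{equation}
Since $P\ge0$, we have $V\ge\frac12X^{\tp}PX\ge0$ and $P^2\le|P|P$. Hence $|\zeta|^2\le\kappa V$ for the integrable function $\kappa=2|P||\Sigma|^2$. If $(Y,Z)\in\mathcal{S}^2\times\mathcal{H}^2$ is any solution of the BSDE in (\ref{system}), then $Y(T)=V(T)$ and
\[
Y(t)=\E\left[Y(T)+\int_t^T(g(Z)+f)\,ds\;\middle|\;\F_t\right]\ge0.
\]
Lemma \ref{lem-comparison} now shows that
\begin{equation}\label{key}
V\le Y\quad\text{for every $u\in\mathcal{H}^2$ and every corresponding solution $(Y,Z)\in\mathcal{S}^2\times\mathcal{H}^2$.}
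\end{equation}
In particular, $J(u)\ge V(0)$ for all $u\in\mathcal{U}_{LQ}[0,T]$.

The closed-loop equation $d\bar X=(A-BN^{-1}B^{\tp}P)\bar X\,dt+\Sigma\,dW$ has a bounded drift matrix, so it has a unique solution $\bar X\in\mathcal{S}^4$ starting at $x_0$. For $u=\bar u$ we thus have $\bar u\in\mathcal{H}^2$, $(V,\zeta)\in\mathcal{S}^2\times\mathcal{H}^2$ and $h=0$. The pair $(V,\zeta)$ solves the BSDE by (\ref{dV}), and it is minimal by (\ref{key}). Therefore $\bar u$ is admissible and $J(\bar u)=V(0)$.
\end{proof}

\begin{remark}\label{rem-example}
The absence of moment conditions in Lemma \ref{lem-comparison} matters even under the hypotheses of \cite{HJXX}. Take $n=d=2$, $T=1$, $x_0=0$, $A=B=M=0$, $N=\mathrm{I}$, $\Sigma=\mathrm{I}$, $H=\mathrm{diag}\{1,0\}$ and $\Gamma=\mathrm{diag}\{\frac14,1\}$. Then $P(t)=\mathrm{diag}\{2/(1+t),0\}$ solves (\ref{riccati}), so Theorem \ref{thm-main} applies. On the other hand, \cite[Theorem 3.3]{DHR} requires an exponential moment of order greater than twice the largest eigenvalue of $\Gamma$, whereas here $\E[e^{2Y(T)}]=\E[e^{W_1(1)^2}]=\infty$.
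\end{remark}

\end{document}
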